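\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}_{+}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gren}{\mathrm{gren}}
\newcommand{\pG}{\hat p^{G}_{n}}
\newcommand{\pS}{\hat p^{*}_{n}}
\newcommand{\pT}{\tilde p^{\,\eps}_{n}}
\newcommand{\dto}{\stackrel{d}{\to}}

\begin{document}
\title{Estimating a monotone probability mass function\\ with unknown flat regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anevski and Pastukhov obtained a Gaussian limit in $\ell_2$ for the maximum likelihood estimator of a monotone probability mass function whose flat regions are known. We construct estimators that do not need this knowledge. For any $\eps>0$ the limit law is within total variation distance $\eps$ of that Gaussian law, at every monotone mass function and in every space $\ell_q$ that carries it. For $\eps=0$ the limit is exactly Gaussian outside a set of sample sizes of logarithmic density zero. We also give a necessary and sufficient condition on a family of possible flat regions for the exact Gaussian limit to be attainable along all sample sizes.
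\end{abstract}

\section{Introduction}

This paper is about estimating a monotone discrete distribution as accurately as if its regions of constancy were known. Maximum likelihood estimation under monotonicity goes back to Grenander \cite{Gr}, and the discrete theory to Jankowski and Wellner \cite{JW}. They showed that the Grenander and rearrangement estimators have non-Gaussian limits on flat regions. Later work treats countable pre-ordered sets \cite{AP2}, stacked estimators \cite{Pa} and rearrangements of flat targets in continuous models \cite{DKV}. For finite support, Balabdaoui and Di Noia \cite{BD} select the unknown flat regions consistently and use them to calibrate tests. In regression, Gao, Han and Zhang \cite{GHZ} reduce the number of pieces of the isotonic estimator and obtain minimax rates for piecewise constant signals.

Our starting point is the theorem of Anevski and Pastukhov \cite{AP} that knowledge of the flat regions restores a Gaussian limit and lowers the risk. We determine how far that knowledge can be dispensed with. For finite support a consistent selection rule is enough. To our knowledge the case of infinite support, where the answer is different, has not been treated.

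Let $\M$ be the set of non-increasing probability mass functions on $\N$. For $p\in\M$ put $\Delta_i(p)=p_i-p_{i+1}$, and let
\[
S(p)=\{i:\Delta_i(p)>0\}=\{b_1<b_2<\dots\}
\]
be the set of jumps, with $m\le\infty$ elements. With $b_0=0$, the $j$-th flat region is $B_j=\{b_{j-1}+1,\dots,b_j\}$. It has length $w_j$, height $p'_j$ and mass $\pi_j=w_jp'_j$. We observe an i.i.d.\ sample of size $n$ from $p$, with empirical mass function $\hat p_n$, empirical measure $P_n$ and empirical distribution function $F_n$.

The Grenander estimator $\pG$ is the maximum likelihood estimator (MLE) over $\M$. For a finite vector $x$, let $\gren(x)$ be its Euclidean projection on the non-increasing vectors. Let $Y$ be the centred Gaussian sequence with covariances $p_i\delta_{il}-p_ip_l$, and obtain $Y^G$ by applying $\gren$ to $Y$ on each $B_j$. Then $\sqrt n(\pG-p)\dto Y^G$ in $\ell_2$, by \cite[Theorem 3.8]{JW}.

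The estimator $\pS$ of \cite{AP} is the MLE over $\{f\in\M:S(f)\subset S(p)\}$. Theorem 1 of \cite{AP} states that it is consistent and that
\begin{equation}\label{AP}
\sqrt n(\pS-p)\dto V\sim\mathcal N(0,\Sigma^*)\quad\text{in }\ell_2 .
\end{equation}
Here $V$ is obtained by averaging $Y$ over each $B_j$, so that $\Sigma^*_{il}=\delta_{jk}p'_j/w_j-p'_jp'_k$ for $i\in B_j$, $l\in B_k$. We shall also work in stronger norms. Define
\[
\alpha_j(q)=w_j^{1-q}\pi_j^{q/2},\qquad
Q(p)=\Big\{q\in[1,2):\sum_j\alpha_j(q)<\infty\Big\}\cup[2,\infty].
\]
For finite $q$, $\E\|V\|_q^q$ is a constant multiple of $\sum_j\alpha_j(q)(1-\pi_j)^{q/2}$. By Fernique's theorem, $Q(p)$ is therefore exactly the set of $q$ for which $V\in\ell_q$ almost surely.

For a finite set $A=\{s_1<\dots<s_L\}\subset\N$, with $s_0=0$, let $\Pi_A$ be the operator that averages a sequence over each block $\{s_{j-1}+1,\dots,s_j\}$ and leaves the later coordinates unchanged. It maps $\M$ into $\M$. For a finite interval $C$ and $i\in C$ put
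\[
d(i,C)=1+\min(i-\min C,\ \max C-i),\qquad \lambda(i,C)=\log\frac{e|C|}{d(i,C)} .
\]
Fix $\eps\in[0,1)$ and a non-decreasing sequence of positive integers $K_n\to\infty$ with $K_n/\sqrt n\to0$. Our estimator is computed as follows.

\begin{enumerate}
\item Find the large jumps of the Grenander estimator,
\[
D_n=\{i\le K_n:\sqrt n\,\Delta_i(\pG)>K_n\}=\{s_1<\dots<s_L\}.
\]
The candidate regions are $C_j=\{s_{j-1}+1,\dots,s_j\}$, $j\le L$.

\item For each candidate put $\hat w_j=|C_j|$, $\hat\pi_j=P_n(C_j)$, $\hat p'_j=\hat\pi_j/\hat w_j$, $\hat\alpha_j(q)=\hat w_j^{1-q}\hat\pi_j^{q/2}$ and $\hat t_j=1-F_n(s_{j-1})$. From the residuals $r_i=\sqrt n(\hat p^G_{n,i}-\hat p'_j)$, $i\in C_j$, compute
\begin{equation}\label{stat}
\hat\rho_j=\sum_{i\in C_j}r_i^2,\qquad
\hat\xi_j=\frac1{\hat p'_j}\sum_{i\in C_j}\frac{r_i^2}{\lambda(i,C_j)^2}.
\end{equation}

\item If $\eps=0$, let $\hat J=L$. Otherwise let $\hat J$ be the largest $J\in\{0,\dots,L\}$ such that, for all $1\le u\le v\le J$,
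\begin{align}
\Big(\sum_{j=u}^v\hat\rho_j\Big)^{1/2}&\le\hat t_u^{1/2}+\beta_u,
\qquad \beta_u=\Big(\frac2{u+1}\log\frac{2u(u+1)}{\eps}\Big)^{1/2},\label{c1}\\
\max_{1\le q\le2}\ \sum_{j=u}^v\hat\alpha_j(q)(\hat\xi_j-30)&\le340\,\eps^{-1/2}\,\hat t_u^{1/4}.\label{c2}
\end{align}

\item Pool the accepted regions: $\pT=\Pi_{\{s_1,\dots,s_{\hat J}\}}\pG$.
\end{enumerate}

Step 1 is a threshold rule of Hodges' type, cf.\ \cite{LP,BD}. The new ingredient is Step 3, which limits the effect of pooling on every tail of the sequence. Condition \eqref{c2} is needed only for $q<2$, and its constants have not been optimised. The general idea of limiting the distance from a safe estimator is that of Efron and Morris \cite{EM}.

The results are arranged as follows. In Section \ref{s2}, Lemma \ref{char} identifies $\pT$ as the MLE of \cite{AP} with estimated regions. Theorem \ref{main} shows that for $\eps>0$, every $p\in\M$ and every $q\in Q(p)$, the scaled error converges in $\ell_q$ to a limit that equals $V$ with probability at least $1-\eps$. Theorem \ref{exact} gives the limit $V$ itself for $\eps=0$, outside a thin set of sample sizes which is finite under a mild condition on the jumps. In Section \ref{s3} we replace the assumption that $S(p)$ is known by the assumption that it belongs to an arbitrary given family. Theorem \ref{tell} characterises the families for which \eqref{AP} can be attained; the setting of \cite{AP} is a family with one member. Theorem \ref{tell} and Lemma \ref{thin} show that neither the $\eps$ nor the exceptional set can be removed. In Section \ref{s4} we show that $\pT$ removes all but a fraction $27\sqrt\eps$ of the asymptotic excess risk of $\pG$ over $\pS$, at a worst-case cost that is optimal to first order.

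\section{Characterization of the estimator and its limit distribution}\label{s2}

We use the following standard facts, see \cite[Chapter 1]{RWD} and \cite[Lemma 2]{AP}. The MLE with jumps restricted to a set $S$ is the sequence of left slopes of the least concave majorant of the points $(s,F_n(s))$, $s\in\{0\}\cup S$. Its $i$-th coordinate, for $i\le\sup S$, is
\begin{equation}\label{minmax}
\min_{u\le i,\ u-1\in\{0\}\cup S}\ \ \max_{v\ge i,\ v\in S}\ \frac{P_n[u,v]}{v-u+1}.
\end{equation}
It is also the $\ell_2$ projection of $\hat p_n$ on the convex set over which the likelihood is maximised. Taking $S=\N$ and $S=S(p)$ gives
\begin{equation}\label{red}
\max\{\|\pG-p\|_2,\|\pS-p\|_2\}\le\|\hat p_n-p\|_2 .
\end{equation}
We have $n\E\|\hat p_n-p\|_2^2\le1$. Also $n^2\E\|\hat p_n-p\|_2^4$ is bounded, since $\hat p_n-p$ is an average of bounded centred i.i.d.\ vectors in $\ell_2$. All of $\pG$, $\pS$ and $\pT$ vanish outside the support of $p$. Below, $c_q$ denotes constants that depend only on $q$.

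\begin{lem}\label{char}
The estimator $\pT$ is the MLE for flat regions of lengths $(\hat w_1,\dots,\hat w_{\hat J},1,1,\dots)$. If $\eps>0$, then for every sample
\begin{equation}\label{move}
\sqrt n\,\|\pT-\pG\|_2\le1+\sqrt{\log(4/\eps)} .
\end{equation}
\end{lem}

\begin{proof}
Each $s_j$ is a jump of $\pG$, so the least concave majorant of $F_n$ touches $F_n$ at $s_j$. Thus $\hat p'_j$ is the mean of $\pG$ over $C_j$, and it is positive. The polygon with slopes $\pT$ is concave. It majorises the points $(s,F_n(s))$ with $s\in\{s_0,\dots,s_{\hat J}\}$ or $s>s_{\hat J}$, and its vertices are among these points. Hence it is their least concave majorant. Inequality \eqref{move} is trivial if $\hat J=0$, and otherwise it is \eqref{c1} with $u=1$, $v=\hat J$.
\end{proof}

Let $\Omega_n=\{\sqrt n\|\hat p_n-p\|_2\le K_n/2\}$. By Markov's inequality, $\Pb(\Omega_n^c)\le4/K_n^2$.

\begin{lem}\label{head}
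On $\Omega_n$,
\begin{equation}\label{incl}
\{i\le K_n:\sqrt n\,\Delta_i(p)\ge2K_n\}\subset D_n\subset S(p).
\end{equation}
For each finite $J\le m$ and all large $n$, the following holds on $\Omega_n$ for all $j\le J$: $C_j=B_j$, and on $B_j$ the estimators $\pG$ and $\pS$ are obtained from the restriction of $\hat p_n$ to $B_j$ by applying $\gren$ and by averaging, respectively.
\end{lem}

\begin{proof}
By \eqref{red}, $\sqrt n|\Delta_i(\pG)-\Delta_i(p)|\le K_n/\sqrt2$ on $\Omega_n$. This gives \eqref{incl}, and hence $C_j=B_j$ for $j\le J$ and large $n$. For large $n$ we also have $\min_{i\le b_j}\hat p_{n,i}>\max_{i>b_j}\hat p_{n,i}$ on $\Omega_n$, for $j\le J$. Both concave majorants then have vertices at $b_1,\dots,b_J$, so they can be computed separately on $B_1,\dots,B_J$.
\end{proof}

For $1\le q\le2$, random elements $x_n$ of $\ell_q$ converge in distribution if their finite-dimensional distributions converge and
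\begin{equation}\label{tail}
\lim_{I\to\infty}\limsup_{n\to\infty}\E\sum_{i>I}|x_{n,i}|^q=0 .
\end{equation}
Convergence in $\ell_2$ implies convergence in $\ell_q$ for $q>2$, so in the proofs we take $q\le2$.

The next lemma includes \eqref{AP}. We give a full proof, because the argument in \cite{AP} uses that $(p'_j)$ is an interior point of the constraint set, which is true only for $m<\infty$, while \cite{AP2} assumes bounded weights. Combining \eqref{minmax} with a maximal inequality is a familiar method in isotonic regression, see \cite{Zh}.

\begin{lem}\label{base}
Let $q\in Q(p)$. Then $(\sqrt n(\pG-p),\sqrt n(\pS-p))\dto(Y^G,V)$ in $\ell_q\times\ell_q$. If $q\le2$, both components satisfy \eqref{tail}.
\end{lem}

\begin{proof}
The finite-dimensional distributions converge by Lemma \ref{head} and the central limit theorem, because $\gren$ is continuous and commutes with positive scaling and with the addition of constants.

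Let $P$ be the measure with mass function $p$, and let $i\in B_j=[a,b]$. By monotonicity, $P[a,v]\le p'_j(v-a+1)$ and $P[u,b]\ge p'_j(b-u+1)$. Choosing $v=b$ or $u=a$ in \eqref{minmax} therefore gives
\[
\min_{u\le i}\frac{P_n[u,b]}{P[u,b]}\le\frac{\hat p^G_{n,i}}{p'_j}\le\sup_{v\ge i}\frac{P_n[a,v]}{P[a,v]} .
\]
The same bounds hold for $\hat p^*_{n,i}$, with $u\le a$ and $v\ge b$. For nested sets $I_0\subset I_1\subset\cdots$, the ratios $P_n(I_k)/P(I_k)$ form a reverse martingale. Doob's inequality gives $\E\sup_k(P_n(I_k)/P(I_k)-1)^2\le4/(nP(I_0))$. Hence
\[
n\E(\hat p^G_{n,i}-p_i)^2\le\frac{8p'_j}{d(i,B_j)},\qquad
n\E(\hat p^*_{n,i}-p_i)^2\le\frac{8p'_j}{w_j}\le\frac{8p'_j}{d(i,B_j)} .
\]
The contribution of $B_j$ to the expectation in \eqref{tail} is thus at most $8\pi_j$ if $q=2$. If $q<2$, it is at most $2(8p'_j)^{q/2}\sum_{d\le w_j}d^{-q/2}\le c_q\alpha_j(q)$. These bounds are summable in $j$.
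\end{proof}

We now describe the limit of $\pT$ for $\eps>0$. Put $R=Y^G-V$ and $t_j=\sum_{l\ge j}\pi_l$. Define $\rho_j$ and $\xi_j$ by \eqref{stat}, with $R,B_j,p'_j$ in place of $r,C_j,\hat p'_j$. By the \emph{limit inequalities} we mean \eqref{c1} and \eqref{c2} with all hats removed. Let $J^*$ be the supremum of the integers $0\le J\le m$ such that they hold for all $1\le u\le v\le J$. Let $W$ equal $V$ on the regions $B_j$ with $j\le J^*$, and $Y^G$ elsewhere. By Jensen's inequality,
\begin{equation}\label{order}
\|V\|_q\le\|W\|_q\le\|Y^G\|_q,\qquad1\le q\le\infty .
\end{equation}

\begin{lem}\label{pass}
For every $p\in\M$ we have $\Pb(J^*=m)\ge1-\eps$. In each limit inequality, equality has probability zero.
\end{lem}

\begin{proof}
Write $Y_i=\sqrt{p_i}Z_i-p_i\sum_l\sqrt{p_l}Z_l$ with independent standard normal $Z_i$. Let $Z^{(j)}$ be the restriction of $Z$ to $B_j$ minus its mean. Then $R=(p'_j)^{1/2}\gren(Z^{(j)})$ on $B_j$. In particular the pairs $(\rho_j,\xi_j)$ are independent.

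First consider \eqref{c1}. Since $\gren$ does not increase the Euclidean norm, the left side is at most
\[
G=\Big(\sum_{j=u}^vp'_j\|Z^{(j)}\|_2^2\Big)^{1/2},\qquad\text{and}\quad\E G\le t_u^{1/2}.
\]
Only regions with $w_j\ge2$ contribute, and for these $p'_j\le1/b_j\le1/(u+1)$. So $G$ is a Lipschitz function of $Z$ with constant $(u+1)^{-1/2}$. The Gaussian concentration inequality gives
\[
\Pb(G>t_u^{1/2}+\beta_u)\le e^{-(u+1)\beta_u^2/2}=\frac{\eps}{2u(u+1)} .
\]
These events increase with $v$. Summing over $u$, we see that \eqref{c1} fails for some $(u,v)$ with probability at most $\eps/2$.

Second, we bound the second moment of $\xi_j$. Relabel $B_j$ as $\{1,\dots,w\}$ and put $\zeta=\gren(Z^{(j)})$. By the min--max formula,
\[
\zeta_i\le\max_{i\le v\le w}\frac1v\sum_{l\le v}Z^{(j)}_l .
\]
These averages form a reverse martingale, and the one with $v=i$ is centred normal with variance at most $1/i$. Doob's $L^4$ inequality gives $\E(\zeta_i)_+^4\le3(4/3)^4i^{-2}$. The negative part is bounded in the same way from the other end. Thus
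\begin{equation}\label{four}
\E R_i^4\le19\,(p'_j)^2/d(i,B_j)^2,\qquad i\in B_j .
\end{equation}
For $k\ge1$, the integers $d\in(we^{-k},we^{1-k}]$ satisfy $\log(ew/d)\ge k$, and their reciprocals sum to at most $2$. By Minkowski's inequality,
\[
(\E\xi_j^2)^{1/2}\le2\sqrt{19}\sum_{d=1}^w\frac1{d\log^2(ew/d)}\le4\sqrt{19}\sum_{k\ge1}k^{-2}<30 .
\]
So the variables $\eta_j=\xi_j-\E\xi_j$ are independent and centred, with $\E\eta_j^2\le900$ and $\xi_j-30\le\eta_j$.

Third, consider \eqref{c2}. Its left side is at most
\[
\Gamma(u,v)=\max_{1\le q\le2}\Big|\sum_{j=u}^v\alpha_j(q)\eta_j\Big| .
\]
We have $\alpha_j(q)=\sqrt{\pi_j}\,\sigma_j^{q-1}$ with $\sigma_j=\sqrt{\pi_j}/w_j\le1$. Arrange the indices $u,\dots,v$ by decreasing $\sigma_j$. In this order the factors $\sigma_j^{q-1}$ are non-increasing and lie in $[0,1]$, for every $q$. By summation by parts, $\Gamma(u,v)$ is at most the largest absolute partial sum of the $\sqrt{\pi_j}\eta_j$ in this order. Doob's inequality yields $\E\Gamma(u,v)^2\le3600\,t_u$. Moreover $\Gamma(u,v)$ is a submartingale in $v$, so
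\begin{equation}\label{gam}
\Pb\big(\sup_v\Gamma(u,v)>x\big)\le3600\,t_u/x^2 .
\end{equation}
For $k\ge0$ consider the indices $u$ with $4^{-k-1}<t_u\le4^{-k}$, if there are any, and let $u_k$ be the first. For these indices $\Gamma(u,v)\le2\sup_{v'}\Gamma(u_k,v')$. If \eqref{c2} fails for one of them, then
\[
\sup_{v'}\Gamma(u_k,v')>170\,\eps^{-1/2}2^{-(k+1)/2}.
\]
By \eqref{gam} this has probability at most $(7200/170^2)2^{-k}\eps\le2^{-k-2}\eps$. The sum over $k$ is at most $\eps/2$, and the first assertion follows.

Finally, condition on the direction of the vector $(Z_i)_{b_{u-1}<i\le b_v}$. Its length has a density. As a function of the length, the left side of each limit inequality is either strictly increasing or a non-positive constant. The right side is a positive constant. So equality has probability zero.
\end{proof}

These lemmas lead to the main result, in which nothing is assumed about $p$ except monotonicity.

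\begin{theorem}\label{main}
Let $0<\eps<1$. For every $p\in\M$ and every $q\in Q(p)$,
\[
\big(\sqrt n(\pT-p),\sqrt n(\pS-p)\big)\dto(W,V)\quad\text{in }\ell_q\times\ell_q,
\qquad\Pb(W=V)\ge1-\eps .
\]
In particular $\pT$ is consistent, and its limit law is within total variation distance $\eps$ of $\mathcal N(0,\Sigma^*)$. If $q\le2$, then also $n^{q/2}\E\|\pT-p\|_q^q\to\E\|W\|_q^q$.
\end{theorem}

\begin{proof}
The bound on $\Pb(W=V)$ follows from Lemma \ref{pass}. Fix a finite $J\le m$, and let $n$ be so large that Lemma \ref{head} applies. On $\Omega_n$, for $j\le J$, the estimator $\pT$ equals $\pS$ on $B_j$ if $j\le\hat J$, and $\pG$ otherwise. The variable $\min(\hat J,J)$ is determined by the finitely many inequalities \eqref{c1}, \eqref{c2} with $u\le v\le J$. By Lemma \ref{base} and the continuous mapping theorem, their two sides converge to those of the limit inequalities, jointly with the two processes in that lemma. Equality has probability zero in the limit, so $\min(\hat J,J)$ converges jointly to $\min(J^*,J)$. This proves convergence of the finite-dimensional distributions.

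By Lemma \ref{base} it remains to check \eqref{tail} for $x_n=\sqrt n(\pG-\pT)$, and we may assume $m=\infty$. The sequence $x_n$ equals $r$ on $C_1,\dots,C_{\hat J}$ and vanishes elsewhere. It has at most $K_n$ non-zero coordinates, so \eqref{move} gives
\[
\E\big[\|x_n\|_q^q1_{\Omega_n^c}\big]=O(K_n^{1-q/2}K_n^{-2})\to0 .
\]
On $\Omega_n\cap\{\hat J\le J\}$ we have $x_{n,i}=0$ for $i>b_J$. We therefore work on $\Omega_n\cap\{\hat J>J\}$, where \eqref{c1} and \eqref{c2} hold with $u=J+1$ and $v=\hat J$.

For $q=2$, inequality \eqref{c1} and bounded convergence give
\[
\limsup_n\E\sum_{i>b_J}x_{n,i}^2\le(t_{J+1}^{1/2}+\beta_{J+1})^2,
\]
which tends to zero as $J\to\infty$.

Let $q<2$. For $s>0$ we have $\sum_{i\in C}\lambda(i,C)^s\le2|C|\int_0^1\log^s(e/y)\,dy$. By H\"older's inequality,
\[
\sum_{i\in C_j}|r_i|^q\le(\hat p'_j\hat\xi_j)^{q/2}\Big(\sum_{i\in C_j}\lambda(i,C_j)^{2q/(2-q)}\Big)^{1-q/2}
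\le c_q\hat\alpha_j(q)(1+\hat\xi_j).
\]
Inequality \eqref{c2} now gives
\[
\sum_{i>b_J}|x_{n,i}|^q\le c_q\Big(31\sum_{j=J+1}^{\hat J}\hat\alpha_j(q)+340\,\eps^{-1/2}\hat t_{J+1}^{1/4}\Big).
\]
By \eqref{incl}, each $C_j$ is a union of true flat regions. Since $w\mapsto w^{1-q}$ is non-increasing and $y\mapsto y^{q/2}$ is subadditive,
\[
\sum_{j=J+1}^{\hat J}\hat\alpha_j(q)\le\sum_{l>J}w_l^{1-q}P_n(B_l)^{q/2}.
\]
By Jensen's inequality the right side has expectation at most $\sum_{l>J}\alpha_l(q)$. Hence
\[
\limsup_n\E\sum_{i>b_J}|x_{n,i}|^q\le c_q\Big(31\sum_{l>J}\alpha_l(q)+340\,\eps^{-1/2}t_{J+1}^{1/4}\Big),
\]
which tends to zero because $q\in Q(p)$. This proves the weak convergence.

By \eqref{red} and \eqref{move}, $\sqrt n\|\pT-p\|_2$ has bounded fourth moments. So the $q$-th absolute moment of each coordinate converges, and \eqref{tail} gives the last assertion.
\end{proof}

We turn to $\eps=0$. The following lemma will also be used in Section \ref{s3}.

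\begin{lem}\label{pool}
Let $A_n$ be random finite subsets of $\N$. Suppose that, along some sequence of sample sizes, $\sqrt n\|\Pi_{A_n}p-p\|_1\to0$ in probability and
\[
\Pb\big(A_n\cap[1,b_J]=\{b_1,\dots,b_J\}\big)\to1\quad\text{for each finite }J\le m .
\]
Then, along this sequence, $\sqrt n\|\Pi_{A_n}\pG-\pS\|_q\to0$ in probability for every $q\in Q(p)$.
\end{lem}

\begin{proof}
By Lemma \ref{head}, the two estimators agree on $[1,b_J]$ with probability tending to one. When $b_J\in A_n$, the operator $\Pi_{A_n}$ acts on the coordinates beyond $b_J$ as a contraction in $\ell_q$. So, with probability tending to one,
\[
\|\Pi_{A_n}\pG-\pS\|_q\le\|(\pG-p)1_{(b_J,\infty)}\|_q+\|\Pi_{A_n}p-p\|_1+\|(\pS-p)1_{(b_J,\infty)}\|_q .
\]
Take $J=m$ if $m<\infty$. Otherwise let $J\to\infty$ and use Lemma \ref{base}.
\end{proof}

\begin{theorem}\label{exact}
For $p\in\M$ let
\[
\mathcal E(p)=\{n:K_n^{-3}<\sqrt n\,\Delta_i(p)<2K_n\text{ for some }i\le K_n\}.
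\]
As $n\to\infty$ outside $\mathcal E(p)$, for every $q\in Q(p)$,
\[
\sqrt n\,\|\tilde p^{\,0}_n-\pS\|_q\to0\ \text{ in probability},\qquad
\sqrt n(\tilde p^{\,0}_n-p)\dto\mathcal N(0,\Sigma^*)\ \text{ in }\ell_q .
\]
The exceptional set has the following properties.
\begin{itemize}
\item[(a)] For every $p\in\M$ and $N\ge1$,
\[
\sum_{n\in\mathcal E(p),\,n\le N}\frac1n\le K_N(3+8\log K_N).
\]
\item[(b)] Let $\delta_i>0$, and suppose that $2K_n/\sqrt n\le\min_{i\le K_n}\delta_i$ for large $n$. Then $\mathcal E(p)$ is finite whenever $0<\Delta_i(p)<\delta_i$ for only finitely many $i$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $n\notin\mathcal E(p)$. On $\Omega_n$, by \eqref{incl}, every $i\le K_n$ outside $D_n$ has $\sqrt n\Delta_i(p)\le K_n^{-3}$. So $\sqrt n\,p$ varies by at most $K_n^{-2}$ on each $C_j$, and $\sqrt n\|\Pi_{D_n}p-p\|_1\le1/K_n$. Lemmas \ref{head}, \ref{pool} and \ref{base} give the two limits.

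Each $n\le N$ in $\mathcal E(p)$ lies in one of the intervals $(y_i,4K_N^8y_i)$, where $i\le K_N$, $\Delta_i(p)>0$ and $y_i=K_N^{-6}\Delta_i(p)^{-2}$. The sum of $1/n$ over such an interval is at most $1+\log(4K_N^8)$. This proves (a). Under the assumptions of (b), for large $n$ every positive $\Delta_i(p)$ with $i\le K_n$ is at least $2K_n/\sqrt n$.
\end{proof}

By letting $K_n$ grow slowly, the bound in (a) can be made to diverge as slowly as we wish, and (b) can be arranged for any prescribed sequence $(\delta_i)$. For example, take $K_n=\lceil\log\log(n+2)\rceil$. Then $\mathcal E(p)$ has logarithmic density zero for every $p$. It is finite if all but finitely many of the non-zero jumps satisfy $\Delta_i(p)\ge\exp(-2^i)$.

\section{Characterization of the models with an exact Gaussian limit}\label{s3}

Suppose we know only that $S(p)\in\mathcal S$, where $\mathcal S$ is an arbitrary family of non-empty subsets of $\N$. Write $\M(\mathcal S)=\{p\in\M:S(p)\in\mathcal S\}$. We identify subsets of $\N$ with points of the compact space $\{0,1\}^{\N}$. We write $S'\prec S$ if $S'\subset S$ and some $i\in S\setminus S'$ satisfies $i<\sup S'$. This means that $S$ splits a flat region of $S'$.

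\begin{defn}
The family $\mathcal S$ has a \emph{tell-tale cover} if there are countably many closed sets $\mathcal K_k\subset\{0,1\}^{\N}$ covering $\mathcal S$, and finite sets $F_k\subset\N$, such that $F_k$ is contained in every member of $\mathcal K_k$ and
\begin{equation}\label{tt}
\text{there are no $S'\in\mathcal S$ and $S\in\mathcal K_k$ with $F_k\subset S'\prec S$.}
\end{equation}
\end{defn}

For a countable family of infinite sets, the $\mathcal K_k$ may be taken to be singletons. The definition then becomes Angluin's tell-tale condition \cite{An} for identifying a language from positive examples, in the model of Gold \cite{Go}. The link is \eqref{incl}: the data eventually certify each jump, but never certify the absence of one. Our sufficiency proof adapts Angluin's learner. Our necessity proof uses Baire's theorem in the role of the locking sequences of \cite{BB}. For an earlier use of category arguments in estimation, see \cite{PZ}.

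Let $U(k)$ be the uniform mass function on $\{1,\dots,k\}$. Each $p\in\M$ is a mixture of the $U(k)$ with weights $k\Delta_k(p)$, see \cite{JW}. We give $\M$ the metric
\[
\varrho(p,f)=\sum_kk|\Delta_k(p)-\Delta_k(f)|\ \ge\ \|p-f\|_1 .
\]
It makes $\M$ isometric to the probability simplex in $\ell_1$, hence complete. For an estimator $T_n$ and $M\in\N$ put
\[
\phi_{n,M}(p)=\Pb_p(\sqrt n\|T_n-p\|_\infty>M).
\]
This is a sum, over the countably many samples, of non-negative continuous functions of $p$ times indicators of open sets. It is therefore lower semicontinuous. The next lemma is the usual contiguity argument for superefficient estimators, cf.\ \cite{LP}.

\begin{lem}\label{local}
Let $p\in\M$, $i<l$, $\Delta_i(p)=0$, $\Delta_l(p)>0$ and $M\in\N$. There are a constant $c$ and, for large $N$, elements $f_N\in\M$ with $S(f_N)\subset S(p)\cup\{i\}$ and $\varrho(f_N,p)\to0$, such that for every estimator $T_n$ and $N/(2M)\le n\le N$,
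\[
1-\phi_{n,M}(f_N)\le c\,\Pb_p\big(\sqrt n\,|T_{n,i}-T_{n,i+1}|\ge2\big)^{1/2}.
\]
The right side tends to zero along any sequence on which $\sqrt n(T_n-p)\dto V$ in $\ell_\infty$ under $p$.
\end{lem}

\begin{proof}
Take $f_N=p+\tau N^{-1/2}(U(i)-U(l))$ with $\tau=i(2M+2)\sqrt{2M}$. Then $\sqrt n\Delta_i(f_N)\ge2M+2$. So $\sqrt n\|T_n-f_N\|_\infty\le M$ implies $\sqrt n|T_{n,i}-T_{n,i+1}|\ge2$. The $\chi^2$ divergence of $f_N$ from $p$ is at most $\tau^2/(Np_l)$. Hence the likelihood ratio of $n\le N$ observations has second moment at most $\exp(\tau^2/p_l)$ under $p$. The Cauchy--Schwarz inequality gives the bound. The last assertion holds because $p_i=p_{i+1}$ and $V_i=V_{i+1}$.
\end{proof}

\begin{theorem}\label{tell}
For any family $\mathcal S$ the following are equivalent.
\begin{itemize}
\item[(i)] There are estimators $T_n$ with $\sqrt n(T_n-p)\dto\mathcal N(0,\Sigma^*)$ in $\ell_\infty$ for every $p\in\M(\mathcal S)$.
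\item[(ii)] There are $\M$-valued estimators $T_n$ such that, for every $p\in\M(\mathcal S)$ and $q\in Q(p)$, $\sqrt n\|T_n-\pS\|_q\to0$ in probability and $\sqrt n(T_n-p)\dto\mathcal N(0,\Sigma^*)$ in $\ell_q$.
\item[(iii)] $\mathcal S$ has a tell-tale cover.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i).

Assume (iii). Let $\hat k$ be the least $k$ such that $F_k\subset D_n$ and some member of $\mathcal K_k$ contains $D_n$. Put
\[
A_n=\{1,\dots,K_n\}\cap\bigcup\{S\in\mathcal K_{\hat k}:S\supset D_n\},\qquad T_n=\Pi_{A_n}\pG,
\]
with $A_n=\emptyset$ if there is no such $k$. We use the following consequence of compactness: if a set is contained in no member of $\mathcal K_k$, then the same is true of one of its finite subsets.

Fix $p\in\M(\mathcal S)$. Let $k_0$ be the least $k$ such that $F_k\subset S(p)$ and some member of $\mathcal K_k$ contains $S(p)$. It exists because the $\mathcal K_k$ cover $\mathcal S$. We argue on $\Omega_n$. By \eqref{incl}, $D_n$ is contained in $S(p)$, and it contains any given finite subset of $S(p)$ when $n$ is large. So for large $n$ the index $k_0$ qualifies in the definition of $\hat k$, and by compactness no smaller index does. Thus $\hat k=k_0$. It follows that $A_n\supset S(p)\cap[1,K_n]$, and so $\Pi_{A_n}p=p$.

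Now let $i\notin S(p)$ and $i<\sup S(p)$. By \eqref{tt}, no member of $\mathcal K_{k_0}$ contains $S(p)\cup\{i\}$. By compactness, no member contains $D_n\cup\{i\}$ when $n$ is large, so $i\notin A_n$. The hypotheses of Lemma \ref{pool} are thus satisfied, and together with Lemma \ref{base} it gives (ii).

Assume (i). The sets
\[
\mathcal C_M=\{p\in\M:\phi_{n,M}(p)\le1/2\text{ for all }n\ge M\},\qquad M\in\N,
\]
are closed, and by (i) they cover $\M(\mathcal S)$. For non-empty $S\subset\N$ let $\M_S=\{p\in\M:S(p)\subset S\}$. This set is closed, and $\{p:S(p)=S\}$ is a dense $G_\delta$ subset of it.

Consider the countably many pairs $(M,O)$, where $O$ is an open ball of rational radius whose centre $g$ has finitely many non-zero mixture weights, all rational. To each pair attach
\[
F=S(g),\qquad\mathcal K=\{S\supset F:O\cap\M_S\subset\mathcal C_M\}.
\]
We show that these sets form a tell-tale cover.

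First, they cover $\mathcal S$. If $S\in\mathcal S$, the sets $\mathcal C_M$ cover a dense $G_\delta$ subset of $\M_S$. By Baire's theorem one of them contains a non-empty relatively open subset of $\M_S$. That subset contains $O\cap\M_S$ for one of our balls with centre in $\M_S$.

Second, each $\mathcal K$ is closed. Let $S_\nu\in\mathcal K$ converge to $S$. Then $S\supset F$. Every finitely supported $f\in O\cap\M_S$ belongs to $\M_{S_\nu}$ for large $\nu$, hence to $\mathcal C_M$. Such $f$ are dense in $O\cap\M_S$ and $\mathcal C_M$ is closed, so $S\in\mathcal K$.

Third, suppose that $F\subset S'\prec S$ with $S'\in\mathcal S$ and $S\in\mathcal K$. Since $g\in\M_{S'}$, there is $p\in O$ with $S(p)=S'$. Choose $i\in S\setminus S'$ and $l\in S'$ with $i<l$, and apply Lemma \ref{local} with $N=n$. By (i) at $p$, we get $\phi_{n,M}(f_n)\to1$. But $f_n\in O\cap\M_S\subset\mathcal C_M$ for large $n$, a contradiction. This proves \eqref{tt}.
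\end{proof}

Here are some examples.
\begin{enumerate}
\item For $\mathcal S=\{S\}$ take $\mathcal K=\{S\}$ and $F=\emptyset$. This is the setting of \cite{AP}.
\item For the family of all non-empty finite sets $S$, use the pairs $\mathcal K=\{S\}$, $F=S$.
\item For $a\ge2$, the infinite sets whose regions all have lengths in $\{a,\dots,2a-1\}$ form an uncountable closed family in which no member splits another. So the exact limit is attainable with no condition on the sizes of the jumps.
\item The family consisting of $\N$ and the sets $\N\setminus\{i\}$ has no tell-tale cover, since every finite $F$ satisfies $F\subset\N\setminus\{i\}\prec\N$ for some $i$. Hence no estimator has the limit $V$ at every $p\in\M$, and $\eps$ cannot be taken to be zero in Theorem \ref{main}.
\end{enumerate}

The same method shows that the bound in Theorem \ref{exact}(a) cannot be replaced by a constant, even one depending on $p$. Recall that a set $\mathcal E$ with $\sum_{n\in\mathcal E}1/n<\infty$ has natural density zero, by Kronecker's lemma.

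\begin{lem}\label{thin}
There are no estimators $T_n$ such that, for every $p\in\M$, $\sqrt n(T_n-p)\dto V$ in $\ell_\infty$ outside some set of sample sizes of natural density zero.
\end{lem}

\begin{proof}
Suppose that there are. The sets
\[
O_M=\bigcup_{N\ge M}\Big\{p\in\M:\frac1N\sum_{n\le N}\phi_{n,M}(p)>1-\frac1M\Big\}
\]
are open. The mass functions $p$ with $\Delta_i(p)=0<\Delta_l(p)$ for some $i<l$ are dense. For such $p$, Lemma \ref{local} gives $N^{-1}\sum_{n\le N}(1-\phi_{n,M}(f_N))\le1/(2M)+o(1)$. So $f_N\in O_M$ for large $N$, and $O_M$ is dense. By Baire's theorem some $p$ lies in every $O_M$. Since $\phi_{n,M}$ decreases in $M$, this $p$ satisfies $\limsup_NN^{-1}\sum_{n\le N}\phi_{n,M}(p)=1$ for every $M$. The assumed convergence bounds this upper limit by $\Pb(\|V\|_\infty\ge M)$, a contradiction for large $M$.
\end{proof}

\section{Risk comparison of the estimators}\label{s4}

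As in \cite{AP}, we use the squared $\ell_2$ loss and, for finite support, the squared Hellinger loss $H^2(f,p)=\frac12\sum_i(\sqrt{f_i}-\sqrt{p_i})^2$. For either loss, let $\mathcal R^*$, $\mathcal R^\eps$ and $\mathcal R^G$ be the limits of $n$ times the risks of $\pS$, $\pT$ and $\pG$ at $p$. Lemma 5 of \cite{AP} states that $\mathcal R^*\le\mathcal R^G$. Nearly all of this gain is available without knowing the regions.

\begin{lem}\label{risk}
For $0<\eps<1$ and either loss, the three limits exist and
\[
0\le\mathcal R^\eps-\mathcal R^*\le\min(1,27\sqrt\eps)\,(\mathcal R^G-\mathcal R^*).
\]
\end{lem}

\begin{proof}
For the $\ell_2$ loss, the scaled losses are uniformly integrable by \eqref{red} and \eqref{move}. So the limits are $\E\|V\|_2^2$, $\E\|W\|_2^2$ and $\E\|Y^G\|_2^2$. On each $B_j$ the vector $V$ is constant and $R$ sums to zero. Hence
\[
\mathcal R^G-\mathcal R^*=\sum_j\E\rho_j,\qquad
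\mathcal R^\eps-\mathcal R^*=\sum_j\E\big[\rho_j1\{j>J^*\}\big].
\]
If $w_j=1$, then $\rho_j=0$. Otherwise let $h_j=\sum_{d\le w_j}1/d\ge3/2$. Proposition 4.5 of \cite{JW}, for the uniform distribution on $w_j$ points, says that $\E\|\gren(Z^{(j)})\|_2^2=h_j-1$. Thus $\E\rho_j=p'_j(h_j-1)$, and by \eqref{four}
\[
(\E\rho_j^2)^{1/2}\le2\sqrt{19}\,p'_jh_j\le6\sqrt{19}\,\E\rho_j\le27\,\E\rho_j .
\]
The Cauchy--Schwarz inequality and Lemma \ref{pass} now give the result.

For finite support, $nH^2(\pT,p)\dto\frac18\sum_{i\le b_m}W_i^2/p_i$, and similarly for the other two estimators. The bound $H^2(f,p)\le\|f-p\|_2^2/(2p'_m)$, valid for $f$ vanishing outside the support of $p$, gives uniform integrability. The argument above then applies with $\rho_j/(8p'_j)$ in place of $\rho_j$.
\end{proof}

By \eqref{order}, the limiting error of $\pT$ is also no larger than that of $\pG$ in any $\ell_q$ norm. These comparisons concern a fixed $p$. Uniformly in $p$ there is a cost, as in Bickel's problem of minimax estimation subject to doing well at a point \cite{Bi}. The last lemma shows that the cost paid by $\pT$ is the smallest possible, including the leading constant. Let $\Phi$ be the standard normal distribution function and $z_\eps=\Phi^{-1}(1-\eps)$.

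\begin{lem}\label{price}
Let $0<\eps<1$. For every $n$,
\[
\sup_{p\in\M}n\E_p\|\pT-p\|_2^2\le\big(2+\sqrt{\log(4/\eps)}\big)^2 .
\]
Suppose that, for every $p\in\M$, $\sqrt n(T_n-p)$ has a limit law in $\ell_2$ within total variation distance $\eps$ of $\mathcal N(0,\Sigma^*)$. Then
\[
\liminf_{n\to\infty}\ \sup_{p\in\M}n\E_p\|T_n-p\|_2^2\ge\sup_{t>0}\frac{t^2}2\,\Phi(z_\eps-t).
\]
Both bounds are $(1+o(1))\log(1/\eps)$ as $\eps\to0$.
\end{lem}

\begin{proof}
The upper bound follows from \eqref{red}, \eqref{move} and Minkowski's inequality.

For the lower bound take $p=U(2)$, for which $V=0$. Fix $t>0$ and $0<\delta<t/\sqrt2$. The test that rejects $p$ when $\sqrt n\|T_n-p\|_2\ge\delta$ has asymptotic level at most $\eps$. Let
\[
f_n=\Big(\frac12+\frac t{2\sqrt n},\ \frac12-\frac t{2\sqrt n},\ 0,\dots\Big).
\]
Under $p$, the log likelihood ratio of $f_n$ to $p$ converges to $\mathcal N(-t^2/2,t^2)$. By the Neyman--Pearson lemma and Le Cam's third lemma, the test accepts under $f_n$ with probability at least $\Phi(z_\eps-t)-o(1)$. When it accepts, $\sqrt n\|T_n-f_n\|_2\ge t/\sqrt2-\delta$. Letting $\delta\to0$ gives the lower bound.

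Finally, take $t=z_\eps-\sqrt{z_\eps}$ and use $z_\eps^2\sim2\log(1/\eps)$. This shows that the lower bound is at least $(1+o(1))\log(1/\eps)$. By Theorem \ref{main} it applies to $\pT$, so it is at most the upper bound, which is $(1+o(1))\log(1/\eps)$.
\end{proof}

\end{document}
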